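# Exponential lower bounds for mixed quasi-Nash equilibria of max-flow interdiction games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hao and Pang (Math Program 180:33–73, 2020) studied quasi-Nash equilibria (QNE), defined by directional stationarity, in a class of non-convex bilevel games that includes max-flow interdiction. Their approach leads to a linear complementarity problem of polynomial size. A QNE need not exist. Existence is restored if each player may randomize over strategies that are directionally stationary for its expected cost, and every mixed Nash equilibrium is a *mixed QNE* in this sense. This paper determines the cost of that remedy. We consider two interdictors with linear costs and box constraints on a directed unit-capacity network. Each minimizes its cost plus a weighted sum of maximum flows, with weights written in binary. We construct games with $O(n)$ arcs in which every mixed QNE uses at least $2^n$ strategies per interdictor, which is optimal up to the constant in the exponent. Estimating the expected interdiction of one arc in a mixed QNE to within $1/3$ is EXP-hard, so it is unconditionally impossible in polynomial time. Computing a mixed QNE is complete for the exponential analogue of PPAD. These hardness results also hold with one origin-destination pair per interdictor if polyhedral strategy sets are allowed. Finally, with polyhedral strategy sets and shared arcs, it is undecidable whether a finitely supported mixed Nash equilibrium exists.

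**Keywords** Noncooperative games · Network interdiction · Mixed strategies · Linear complementarity · Computational complexity

**Mathematics Subject Classification** 90C33 · 91A68 · 68Q17

## 1 Introduction

Extending the classical problem of one interdictor acting against a network agent [23], Sreekumaran et al. [20] introduced games in which several interdictors act independently on one network. With continuous interdiction of shortest paths, such a game is convex and can be solved as a linear complementarity problem (LCP) by Lemke's method. With maximum flows, convexity is lost. Hao and Pang [9] placed the max-flow game in a broad class of value-function based games and adopted a first-order solution concept, the quasi-Nash equilibrium (QNE); see also [15]. Using the pull-out technique of [5], they associated with each game a convex game that, in the linear-quadratic case, is described by an LCP of polynomial size. It is natural to ask whether one can have guaranteed existence, directional stationarity and a compact LCP together.

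In pure strategies the first two are already incompatible (Remark 2). The standard remedy is randomization, which is also natural for patrolling and inspection. We therefore study a weak randomized concept, in which each interdictor uses only strategies that are directionally stationary for its expected cost. These *mixed QNE* always exist. They include all pure QNE and all mixed Nash equilibria, so a lower bound that holds for every mixed QNE applies to every refinement as well.

We show that this concept is exponentially expensive for two interdictors with linear costs, box constraints, unit capacities and binary-encoded weights on their origin-destination pairs. The smallest support of an equilibrium can be exponential in the number of arcs (Theorem 1). It is EXP-hard to tell whether a given arc is always fully interdicted or never touched, even when all equilibria agree on the answer (Theorem 2). Hence no compact LCP can deliver the answer unless NP = EXP. An LCP of exponential size does deliver it, and computing an equilibrium is complete for the corresponding class (Theorem 3). The weights can be traded for polyhedral strategy sets, which gives exactly the model of [9]. In all these games the capacities are affine on the strategy sets. When the piecewise affine capacities of [9] are used in full, with polyhedral strategy sets, basic questions about mixed Nash equilibria become undecidable (Theorem 4).

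The earlier lower bounds that we know for two-level problems of this kind lie within the polynomial hierarchy. They include NP-hardness of max-flow interdiction [23], coNP-hardness of testing local minimality of piecewise affine functions [21], and $\Sigma_2^p$-hardness of equilibrium existence among Stackelberg leaders [1]. Closest to our work are the EXP- and NEXP-hardness results for finite games whose payoffs are given by circuits or Boolean formulas [6,10,19]. We take from them the idea that a mixed strategy can store an exponentially long computation. Those results concern global best responses over discrete strategy sets. Here the payoffs are maximum flows, strategies may be fractional, and only infinitesimal deviations are excluded. We also use geometrically decreasing weights to make local optima evaluate a circuit, as in [18], and matching pennies to spread probability evenly, as in [2,3]. The main new ingredient is a network in which stationarity alone forces each interdictor to run a prescribed program that queries the rival's distribution.

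Section 2 defines the games and gives the upper bound. Section 3 translates programs into networks. Sections 4 and 5 prove the lower bounds on support and on computation. Section 6 treats shared arcs, and Sect. 7 concludes.

*Notation.* The index $f\in\{1,2\}$ denotes an interdictor and $-f$ its rival. We write $t_+=\max(0,t)$.

## 2 Game formulation

### 2.1 Max-flow interdiction games

Let $(\mathcal N,\mathcal A)$ be a directed network, with parallel arcs allowed. Interdictor $f$ controls the arcs in $\mathcal A_f\subseteq\mathcal A$ and chooses $x^f$ in a polytope $X^f\subseteq\mathbb R_+^{\mathcal A_f}$. Arc $a$ then has capacity

$$
u_a(x)=\Big(u_a^0-\sum_{f:\,a\in\mathcal A_f}x_a^f\Big)_+ . \tag{1}
$$

For an origin-destination (OD) pair $w$, let $\psi_w(x)$ be the maximum flow under these capacities. Interdictor $f$ has a set $\mathcal W_f$ of OD pairs and minimizes

$$
\theta_f(x)=\sum_{a\in\mathcal A_f}c_a^f x_a^f+\sum_{w\in\mathcal W_f}\gamma_w^f\,\psi_w(x), \tag{2}
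$$

where $c_a^f\ge0$ and $\gamma_w^f>0$. All data are rational and written in binary. When $\gamma_w^f$ does not depend on $w$, this is the game of [9, Eq. (10)] with linear costs and sum-form capacities.

We call the game a *unit game* if $u_a^0=1$ for all arcs, $\mathcal A_1\cap\mathcal A_2=\emptyset$, and $X^f=[0,1]^{\mathcal A_f}$. In a unit game the sum-form and max-form capacities of [9] coincide.

### 2.2 Mixed quasi-Nash equilibria

Given Borel probability measures $\mu_f$ on $X^f$, put

$$
\Theta_f(x^f)=\int\theta_f(x^f,x^{-f})\,d\mu_{-f}(x^{-f}).
$$

The function $\theta_f$ is continuous and piecewise affine. Hence $\Theta_f$ is Lipschitz and, by dominated convergence, directionally differentiable.

**Definition 1** The pair $(\mu_1,\mu_2)$ is

(a) a *mixed QNE* if, for both $f$ and for $\mu_f$-almost every $x^f$,
$$\Theta_f'(x^f;y-x^f)\ge0\qquad\forall\,y\in X^f;$$

(b) a *mixed Nash equilibrium* (mixed NE) if, for both $f$, $\mu_f$-almost every $x^f$ minimizes $\Theta_f$ on $X^f$.

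Every mixed NE is a mixed QNE, and a mixed NE exists by Glicksberg's theorem [7]. A mixed QNE consisting of two point masses is a QNE in the sense of [9].

**Proposition 1** *Suppose that the expression in parentheses in (1) is nonnegative on $X^1\times X^2$ for every arc. Then every mixed NE of the bimatrix game played on the vertices of $X^1$ and $X^2$ is a mixed NE of the interdiction game. In particular, a unit game has a rational mixed NE in which interdictor $f$ uses at most $2^{|\mathcal A_f|}$ strategies.*

*Proof* The capacities are affine, so each $\psi_w$ is concave by the max-flow min-cut theorem. Thus $\Theta_f$ is concave and attains its minimum at a vertex. □

An equilibrium of a unit game can therefore be computed by complementary pivoting [12] on an LCP of order $2^{|\mathcal A_1|}+2^{|\mathcal A_2|}$.

### 2.3 Removing the weights

**Proposition 2** *Every unit game can be transformed in polynomial time into a game with one OD pair of weight 1 per interdictor, with $\mathcal A_1\cap\mathcal A_2=\emptyset$, and with strategy polytopes containing the origin. The strategy sets of the two games are related by linear bijections that preserve the objectives, and hence the mixed QNE and mixed NE.*

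*Proof* Keep the original network, with its interdiction costs, as a separate component. For each $f$ and $w\in\mathcal W_f$, add a disjoint copy with capacities multiplied by $\gamma_w^f$ and with zero interdiction costs. Join a new source $s_f$ to the origin of $w$ in this copy, and join the destination to a new sink $t_f$. These two arcs have capacity $\gamma_w^f|\mathcal A|$ and cannot be interdicted.

Constrain the interdiction of each copied arc to equal $\gamma_w^f$ times that of the original arc. The maximum $s_f$–$t_f$ flow is then $\sum_{w\in\mathcal W_f}\gamma_w^f\psi_w$. □

## 3 The programmed games

### 3.1 Programs

A *pair of programs* consists of an ordered list of variables for each interdictor, together with a directed *test graph* $H$. Variables take values in $[0,1]$ and are of two kinds.

- A *gate* has two inputs, possibly equal, which are earlier variables of the same list.
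- A *sensor* has distinct nodes $s,t$ of $H$ and a rational threshold $\tau\in(0,1)$.

Each sensor is followed by a gate, its *reading*, that has the sensor as both inputs. No other gate has a sensor as an input.

Some gates are designated as *probes*. A probe is neither a reading nor an input of a gate. Each probe labels exactly one arc of $H$, and each arc has at most one label. We impose one ordering condition.

**Assumption O.** If a probe of interdictor $f$ labels an arc on an $s$–$t$ path belonging to a sensor of $f$, then the probe precedes that sensor.

When all probes are binary, call an arc of $H$ *open* if it is unlabeled or its probe equals 1. The *event* of a sensor is that $H$ has an open $s$–$t$ path. We intend each gate to compute the NAND of its inputs, and each reading to report whether its sensor's event has probability greater than $\tau$.

### 3.2 The network

For each variable $v$, create an arc $(v^-,v^+)$ with new end nodes, controlled by the owner of $v$. The value of the variable is the residual capacity $z_v=1-x_v$ of this arc. Add the nodes of $H$ and the following unit-capacity arcs, which cannot be interdicted:

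1. the unlabeled arcs of $H$;
2. $(i,v^-)$ and $(v^+,j)$, for each arc $(i,j)$ of $H$ labeled by a probe $v$;
3. $(t,v^-)$, for each sensor $v$ with nodes $s,t$;
4. one *link* for each gate $v$ and each distinct input $i$ of $v$, namely $(i^+,v^-)$ if $i$ is a gate and $(v^+,i^-)$ if $i$ is a sensor.

The links are oriented so that the flow of a sensor cannot leave the test graph through them.

**Lemma 1** (a) *For a link $(p^+,q^-)$, the maximum $p^-$–$q^+$ flow is $\min(z_p,z_q)$.*

(b) *For a sensor $v$ with nodes $s,t$, the maximum $s$–$v^+$ flow depends only on $z_v$ and the probes on $s$–$t$ paths of $H$. If all probes are binary, it equals $z_v$ when the event of $v$ occurs and 0 otherwise.*

*Proof* (a) The only arc leaving $p^-$ is that of $p$, and the only arc entering $q^+$ is that of $q$. The path through the link attains the resulting bound.

(b) Let $S$ consist of the nodes of $H$ and the end nodes of the probe and sensor arcs. Every link starts at the head of a gate that is not a probe, so no arc leaves $S$. Moreover, no arc leaves the head of a sensor. Every $s$–$v^+$ path is therefore a subdivided $s$–$t$ path of $H$ followed by $t\to v^-\to v^+$. Both claims follow by flow decomposition and $z_v\le1$. □

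Associate with each variable the term

$$
T_v=\begin{cases}
2\min(z_v,z_i)+2\min(z_v,z_j)+3(1-z_v)&\text{for a gate with inputs }i,j,\\[2pt]
\psi_{(s,v^+)}+\tau(1-z_v)&\text{for a sensor.}
\end{cases} \tag{3}
$$

Fix a *tolerance* $\eta\in(0,1)$ with $1/\eta$ an integer, and put $K=1+8/\eta$. Number the variables of $f$ as $1,\dots,N_f$ in list order, and define

$$
\theta_f=\sum_{k=1}^{N_f}K^{N_f+1-k}\,T_k . \tag{4}
$$

By Lemma 1(a) and $1-z_v=x_v$, this objective has the form (2), with positive costs and weights. We have thus defined a unit game, the *programmed game*. Its numbers of arcs and OD pairs are linear in the size of the programs. It can be constructed in time polynomial in their encoding length and $\log(1/\eta)$.

### 3.3 Stationary strategies

A sensor may be fractional at a stationary point. The next lemma shows that this does not spread to any gate.

**Lemma 2** *Let $(\mu_1,\mu_2)$ be a mixed QNE of a programmed game. For both $f$ and $\mu_f$-almost every $x^f$, the following hold.*

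(a) *Every gate of $f$ is binary. If its inputs are binary, it equals their NAND.*

(b) *For a sensor of $f$, let $\pi$ be the probability of its event when $x^f$ is fixed and $x^{-f}$ is drawn from $\mu_{-f}$. The reading is 1 if $\pi>\tau+\eta$, and 0 if $\pi<\tau-\eta$.*

*Proof* Fix a stationary $x^f$ and vary only $z_k$. By Lemma 1(b) and Assumption O, the terms $T_j$ with $j<k$ do not change. Each term with $j>k$ is 4-Lipschitz in $z_k$. Let $\overline T_k$ be the expectation of $T_k$ under $\mu_{-f}$. Up to a positive factor, $\Theta_f$ equals $\overline T_k$ plus a function whose Lipschitz constant in $z_k$ is at most

$$
4\sum_{j\ge1}K^{-j}=\frac4{K-1}=\frac\eta2 .
$$

Stationarity therefore implies:

$$
\text{no feasible direction of }z_k\text{ decreases }\overline T_k\text{ at a rate greater than }\eta. \tag{5}
$$

(a) For a gate, $\overline T_k=T_k$ is concave and piecewise affine in $z_k$, with slopes in $\{1,-1,-3\}$, whatever the inputs. Suppose that $0<z_k<1$. If the left slope is 1, decreasing $z_k$ violates (5). Otherwise the right slope is at most $-1$, and increasing $z_k$ violates (5). Hence $z_k$ is binary.

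If the inputs $z_i,z_j$ are binary, the slope is the constant $2z_i+2z_j-3$. By (5), $z_k=0$ when both inputs are 1, and $z_k=1$ otherwise.

(b) By (a), applied to both interdictors, all probes are binary almost surely. Lemma 1(b) gives $\overline T_k=(\pi-\tau)z_k+\tau$, where $\pi$ is unchanged when only $z_k$ varies. By (5), the sensor equals 0 if $\pi>\tau+\eta$ and 1 if $\pi<\tau-\eta$. In both cases the reading is its negation by (a). □

**Remark 1** The proof leaves a slack of $\eta/2$, and every coefficient in (4) is at least $K$. Lemma 2 thus survives adding to $\theta_f$ any smooth function that is 1-Lipschitz in each coordinate of $x^f$. So do the lower bounds for unit games that we derive from it. An example is $\frac12\|x^f\|^2$, the strongly convex first-level cost used in the experiments of [9].

Since NAND is universal, a program can evaluate any Boolean circuit on its earlier gates. It can also test whether one of its gates $\alpha$ equals a gate $\beta$ of the rival, because

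$$
[\alpha=\beta]=(\alpha\vee\neg\beta)\wedge(\neg\alpha\vee\beta).
$$

The corresponding *equality gadget* in $H$ consists of two pairs of parallel arcs in series, labeled by four fresh probes that carry these literals. It needs $O(1)$ gates.

We always use separate components of $H$ for the sensors of the two interdictors. In a component used by $f$, the probes of $f$ are placed before the sensors whose paths contain them. The rival's probes are placed at the end of the rival's list. Assumption O then holds.

## 4 The support of an equilibrium

Fix $n\ge1$ and put $\eta=2^{-n}/(10n)$. Each interdictor computes an *address* $d^f\in\{0,1\}^n$, one bit at a time. At step $k$, it uses a sensor with threshold $2^{-k}$ and event

$$
(d_1^{-f},\dots,d_k^{-f})=(d_1^f,\dots,d_{k-1}^f,0). \tag{6}
$$

Interdictor 1 sets $d_k^1$ to the negation of its reading. Interdictor 2 sets $d_k^2$ equal to its reading.

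All $n$ sensors of $f$ share one component of $H$. It has nodes $h_0,\dots,h_{n-1}$, with the equality gadget for $d_k^f$ and $d_k^{-f}$ leading from $h_{k-1}$ to $h_k$ for $k<n$. For each $k\le n$, an arc from $h_{k-1}$ to a new node $t_k$ is labeled by a probe carrying $\neg d_k^{-f}$. Sensor $k$ uses the nodes $h_0,t_k$. The programs therefore have size $O(n)$.

For a binary string $u$, let $p_f(u)$ be the probability that $d^f$ begins with $u$.

**Lemma 3** *Suppose that both programs begin in this way and continue arbitrarily. In every mixed QNE, for both $f$ and every string $u$ of length $k\le n$,*

$$|p_f(u)-2^{-k}|\le k\eta .$$

*Proof* The case $k=0$ is trivial. Let $u$ have length $k-1$ and put $\tau=2^{-k}$. Since $k\eta<\tau$, the induction hypothesis gives $p_f(u)>\tau+\eta$ for both $f$. Also $\tau-\eta>0$.

Whenever $d^f$ begins with $u$, the event (6) has probability $p_{-f}(u0)$. Lemma 2(b) yields

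$$
\begin{aligned}
p_2(u0)>\tau+\eta&\ \Rightarrow\ p_1(u0)=p_1(u)>\tau+\eta,\\
p_1(u0)>\tau+\eta&\ \Rightarrow\ p_2(u0)=0<\tau-\eta,\\
p_2(u0)<\tau-\eta&\ \Rightarrow\ p_1(u0)=0<\tau-\eta,\\
p_1(u0)<\tau-\eta&\ \Rightarrow\ p_2(u0)=p_2(u)>\tau+\eta .
\end{aligned}
$$

Each of the four premises implies all the others, and together they are inconsistent. So none holds, and $|p_f(u0)-\tau|\le\eta$. It follows that $p_f(u1)=p_f(u)-p_f(u0)$ is within $k\eta$ of $\tau$. □

**Theorem 1** *For every $n\ge1$ there is a unit game with $O(n)$ arcs and OD pairs, whose costs and weights have $O(n^2)$ bits each, with the following property. Each interdictor has $n$ arcs on which, in every mixed QNE, each of the $2^n$ binary interdiction patterns has probability between $0.9\cdot2^{-n}$ and $1.1\cdot2^{-n}$. In particular, both supports have at least $2^n$ points.*

*Proof* Take the arcs of the address bits and apply Lemma 3 with $k=n$. The bound on the data follows from $N_f=O(n)$ and $\log K=O(n)$. □

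Together with Proposition 1, this shows that the worst-case smallest support among unit games with $m$ arcs is $2^{\Theta(m)}$, for mixed QNE and mixed NE alike. By Proposition 2, supports of size $2^n$ are also necessary in games with $O(n^2)$ arcs, polyhedral strategy sets and one OD pair per interdictor.

**Remark 2** These games have no pure QNE. Yet they satisfy the singleton hypothesis of [9, Proposition 4(b)], because the convex part of each coefficient $-u_a(x)$ has a single piece. That proposition, and the last assertion of [9, Theorem 1] for $\mathcal G_{\rm VF}^-$, thus need a further hypothesis, such as uniqueness of the second-level maximizer.

The difficulty is visible with one player who minimizes $-\psi$ on $[0,2]$, where

$$
\psi(x)=\max\{(\lambda_1-\lambda_2)(x-1):\lambda\ge0,\ \lambda_1+\lambda_2\le1\}=|x-1|.
$$

The point $x=1$, $\lambda=0$ is an equilibrium of the pull-out game but not a QNE. This observation does not affect the results of [9] on the pull-out games themselves.

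## 5 Limits of linear complementarity formulations

### 5.1 Storage in a mixed strategy

After its address, let each interdictor compute a further gate $b^f$. In a mixed QNE every address has positive probability, so we may define the *stored value*

$$
\mathrm{val}_f(u)=\Pr\,(b^f=1\mid d^f=u),\qquad u\in\{0,1\}^n .
$$

Interdictor $f$ can *look up* any address $u$ that it has computed. It does so with a sensor for the event $(d^{-f},b^{-f})=(u,1)$, built from $n+1$ equality gadgets in series. A *low* lookup has threshold $\frac13 2^{-n}$ and a *high* lookup has threshold $\frac23 2^{-n}$. Lookups are low unless stated otherwise. A program handles a case distinction by performing the lookups of all cases and then selecting the relevant answers.

**Lemma 4** *Fix a mixed QNE, an interdictor $f$ and an address $u$.*

(a) *If $\mathrm{val}_{-f}(u)\in\{0,1\}$, then almost surely every lookup of $u$ by $f$, low or high, returns this value.*

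(b) *For at least one of the two thresholds, all lookups of $u$ by $f$ with that threshold almost surely return one fixed bit.*

*Proof* The event has probability $\pi=p_{-f}(u)\,\mathrm{val}_{-f}(u)$. In case (a), either $\pi=0$ or $\pi\ge0.9\cdot2^{-n}$. Since $\eta\le0.1\cdot2^{-n}$, Lemma 2(b) applies at both thresholds. For (b), the thresholds differ by more than $2\eta$, so $\pi$ is farther than $\eta$ from at least one of them. □

### 5.2 Exponential-time computations

We use the standard tableau construction [16, Sects. 8.2 and 20.1]. The computation of a fixed Turing machine that runs in time $2^{\mathrm{poly}(|I|)}$ on input $I$ is represented by a circuit whose nodes are indexed by strings of polynomial length. Each node is a constant or the NAND of two nodes of smaller index. From $I$ one can construct in polynomial time a Boolean circuit that maps an index to the description of its node. The index of the node holding a given bit of the final tape is likewise computable in polynomial time.

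Assign distinct addresses to the tableau nodes. At such an address, each interdictor computes the description of the node. It sets $b^f$ to the prescribed constant, or to the NAND of its lookups of the two predecessors. By Lemma 4(a) and induction on the index, every mixed QNE satisfies

$$
\mathrm{val}_1(u)=\mathrm{val}_2(u)=\text{the value of the tableau node at }u. \tag{7}
$$

The *arc problem* asks, given a unit game and an arc $a\in\mathcal A_1$, for a number within $1/3$ of the expectation of $x_a^1$ in some mixed QNE.

**Theorem 2** *For every language $L$ in EXP there is a polynomial-time map from strings $I$ to unit games with a distinguished arc $a\in\mathcal A_1$ such that, in every mixed QNE, almost surely*

$$
x_a^1=1\ \text{ if }I\in L,\qquad x_a^1=0\ \text{ if }I\notin L .
$$

*Consequently the arc problem is EXP-hard. For some $\varepsilon>0$, no deterministic algorithm solves it in time $O(2^{\ell^\varepsilon})$ on inputs of length $\ell$.*

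*Proof* Use the programs above for a machine deciding $L$. Let interdictor 1 also look up the node holding the machine's answer, and append a gate that negates the reading. Let $a$ be the arc of this gate. Then $x_a^1$ equals the reading, which is the machine's answer by (7) and Lemma 4(a). The programs have polynomial size and $\log(1/\eta)=O(n)$, so the game is constructed in polynomial time.

By the time hierarchy theorem, some $L$ in EXP cannot be decided in time $O(2^{|I|})$. Its instances have length $\ell\le|I|^c$ for a constant $c$ and all long $I$. Take $\varepsilon=1/(2c)$. □

The output of the arc problem is a single number, so this bound is not a consequence of the length of an equilibrium's description.

**Corollary 1** *Unless NP = EXP, no polynomial-time algorithm maps each instance of the arc problem to a solvable rational LCP in such a way that an answer is computable in polynomial time from the instance and any rational solution of the LCP.*

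*Proof* The solution set of a rational LCP is a union of polyhedra, one for each complementarity pattern. If it is nonempty, it therefore contains a point of polynomial encoding length. Guessing and checking such a point would place every language of EXP in NP. □

### 5.3 The exact complexity

Say that a search problem is in *exponential PPAD* if its instances $I$ can be mapped to instances of a problem in PPAD, and solutions mapped back, in time $2^{\mathrm{poly}(|I|)}$.

We use the PPAD-complete problem Pure-Circuit [4]. An instance has a set of nodes, each of which is an output of exactly one constraint. A solution assigns to every node a value $\chi\in\{0,1,\bot\}$, subject to constraints of two types.

- **NOR**, with inputs $u,v$ and output $w$. If $\chi(u)=\chi(v)=0$, then $\chi(w)=1$. If either input is 1, then $\chi(w)=0$.
- **PURIFY**, with input $u$ and outputs $v,w$. At least one output is binary. If $\chi(u)$ is binary, then $\chi(v)=\chi(w)=\chi(u)$.

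**Theorem 3** *Computing a finitely supported rational mixed QNE of a unit game is complete for exponential PPAD, in the following sense. The problem belongs to that class. Conversely, each problem in the class admits a polynomial-time map from its instances $I$ to unit games such that any equilibrium of this kind, written as a list of length $\ell$, yields a solution for $I$ in time $2^{\mathrm{poly}(|I|)}\mathrm{poly}(\ell)$. The same holds for mixed NE.*

*Proof* Membership follows from Proposition 1, since solving bimatrix games is in PPAD [2].

For hardness, we may assume that an exponential-time machine maps $I$ to a Pure-Circuit instance whose nodes are strings of a fixed polynomial length. Let it write a table with one record of fixed polynomial length for each such string $u$. The record says whether $u$ is a node. If so, it gives the type and inputs of the constraint with output $u$, and says which output $u$ is.

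Use disjoint ranges of addresses for the tableau of this machine and for the strings $u$. On tableau addresses the programs act as in Sect. 5.2, so (7) holds. On unused addresses they set $b^f=0$. At the address of $u$ they act as follows.

- Interdictor 1 sets $b^1$ to its lookup of $u$.
- Interdictor 2 reads the record of $u$ by polynomially many tableau lookups. For a NOR output, it sets $b^2$ to the NOR of its lookups of the two inputs. For the first or second output of PURIFY, it sets $b^2$ to its low or high lookup of the input, respectively. If $u$ is not a node, it sets $b^2=0$.

Given a mixed QNE, put $\chi(u)=\mathrm{val}_2(u)$ if this value is binary, and $\chi(u)=\bot$ otherwise. If $\chi(u)$ is binary, Lemma 4(a) gives $\mathrm{val}_1(u)=\chi(u)$. By the same lemma, interdictor 2's lookups of $u$ then return $\chi(u)$. This proves the NOR conditions and the second PURIFY condition. The first PURIFY condition is Lemma 4(b). Thus $\chi$ is a solution, and it can be computed from the list within the stated time. □

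By Proposition 2, the hardness assertions of this section also hold with polyhedral strategy sets and one unweighted OD pair per interdictor.

## 6 Shared arcs and truncated capacities

Proposition 1 assumes that the truncation in (1) is inactive. We now show that, without this assumption, no computable finite reduction of that kind exists for mixed NE. The first step is that truncated capacities can express arbitrary piecewise affine objectives.

**Lemma 5** *Let $\Xi^1,\Xi^2$ be bounded rational boxes. Let $\kappa_1,\kappa_2$ be functions on $\Xi^1\times\Xi^2$ built from rational affine functions by rational linear combinations, maxima and minima. One can compute a game (1)–(2), with zero interdiction costs and one OD pair of weight 1 per interdictor, in which $X^f$ is an injective affine image of $\Xi^f$ and $\theta_f$ corresponds to $\kappa_f$ plus a constant.*

*Proof* Differences of two maxima of affine functions are effectively closed under the stated operations, since

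$$\max(g-h,\,g'-h')=\max(g+h',\,g'+h)-(h+h').$$

So we may write $\kappa_f=\max_i\alpha_i-\max_j\beta_j$ with $\alpha_i,\beta_j$ affine. For each $i$, the sum $\alpha_i+\sum_l(\alpha_l-\alpha_i)_+$ is at least $\max_l\alpha_l$, with equality when $i$ attains the maximum. Choose a rational $C$ such that every $\alpha_i-\beta_j+C$ is nonnegative on $\Xi^1\times\Xi^2$. Then

$$
\kappa_f+C=\min_{i,j}\Big[(\alpha_i-\beta_j+C)_++\sum_l(\alpha_l-\alpha_i)_+\Big].
$$

The right side is the maximum flow through a series of bundles of parallel arcs, one bundle for each $(i,j)$. Use disjoint networks for $f=1,2$.

Each capacity has the form $(\ell_1(\xi^1)+\ell_2(\xi^2))_+$ with $\ell_1,\ell_2$ affine. Choose a rational $M>0$ that bounds both functions above, and set $u_a^0=2M$ and $x_a^f=M-\ell_f(\xi^f)$. This gives (1). Finally, add an isolated arc for each coordinate of $\xi^f$, with interdiction equal to that coordinate minus its lower bound. The map $\xi^f\mapsto x^f$ is then injective, and we let $X^f$ be its image. □

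The next proof combines two known devices: simulation of machines by piecewise affine maps [11], and forcing a unique optimal strategy through moment conditions [8]. The added step counter is used as in [22]. Mixed NE of general continuous games are known to be non-effective, in the sense that their existence is equivalent to weak König's lemma [17]. The games here are specified by finitely many rational numbers.

**Theorem 4** *Consider two-interdictor games (1)–(2) with shared arcs, rational strategy polytopes of dimension at most 9, zero interdiction costs, and one OD pair of weight 1 per interdictor.*

(a) *It is undecidable whether such a game has a finitely supported mixed NE.*

(b) *No algorithm, given such a game and a coordinate $x_a^f$ with values in $[0,1]$, always returns a number within $1/3$ of the expectation of that coordinate in some mixed NE.*

*Proof* Take a deterministic two-counter machine with states $0,\dots,q-1$, two of which are the halting states "acc" and "rej". Start it in state 0 with zero counters. Such machines simulate Turing machines [14]. Hence halting is undecidable, and no algorithm that always terminates separates the accepting machines from the rejecting ones.

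*The map.* Encode state $i$, counters $c_1,c_2$ and step count $t$ as

$$(i/q,\,2^{-c_1},\,2^{-c_2},\,2^{-t})\in[0,1]^4.$$

Consider the boxes $B=\{i/q\}\times J_1\times J_2\times[0,1]$, where each of $J_1,J_2$ is $[0,\frac12]$ or $\{1\}$. On each box, one step of the machine is an affine map $\Phi_B:B\to[0,1]^4$. It resets the state coordinate, halves, doubles or keeps each counter coordinate, and halves the last coordinate. At halting states we let $\Phi_B$ be the identity.

The formula for each $\Phi_B$ is nonnegative on the whole cube, and distinct boxes are at $\ell_1$-distance at least $1/q$. Therefore

$$
\Phi_r(\xi)=\min\Big\{1,\ \min_B\big[\Phi_{B,r}(\xi)+q\operatorname{dist}_1(\xi,B)\big]\Big\},\qquad r=1,\dots,4,
$$

defines a piecewise affine self-map of the cube that agrees with $\Phi_B$ on $B$.

Put $\xi^{(0)}=(0,1,1,1)$ and $\xi^{(t+1)}=\Phi(\xi^{(t)})$, and let $\Phi_\#\mu$ denote the image of a measure $\mu$. Iteration shows that the only probability measure satisfying

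$$
\mu=\tfrac12\delta_{\xi^{(0)}}+\tfrac12\Phi_\#\mu \tag{8}
$$

is $\nu=\sum_{t\ge0}2^{-t-1}\delta_{\xi^{(t)}}$. Because of the step counter, $\nu$ has finite support if and only if the machine halts.

*The game.* For $y\in[-1,1]^4$, define

$$
g_y(\xi)=\big(\min_r(\xi_r-y_r)\big)_+,\qquad
D(\xi,y)=g_y(\xi)-\tfrac12g_y(\xi^{(0)})-\tfrac12g_y(\Phi(\xi)).
$$

Also let $e_i(\xi)=(1-|q\xi_1-i|)_+$. On the orbit, this is the indicator of state $i$. Player 1 chooses $\xi\in[0,1]^4$ and player 2 chooses $(y,y',b)\in[-1,1]^8\times[0,1]$. Their objectives are

$$
\begin{aligned}
\kappa_1&=D(\xi,y)-D(\xi,y'),\\
\kappa_2&=-\kappa_1+\min\big(b,e_{\rm rej}(\xi)\big)+\min\big(1-b,e_{\rm acc}(\xi)\big).
\end{aligned}
$$

Lemma 5 turns this into an interdiction game of the stated kind, in which $b$ is the interdiction of one arc.

*Its equilibria.* Let $(\mu_1,\mu_2)$ be a mixed NE, and put $\overline D(y)=\int D(\xi,y)\,d\mu_1(\xi)$. By (8), player 1 obtains expected cost 0 by playing $\nu$, so $\mathbb E\,\kappa_1\le0$. Player 2's objective separates in $(y,y')$ and $b$, so its optimality gives

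$$\mathbb E\,\kappa_1=\max_y\overline D(y)-\min_y\overline D(y).$$

Hence $\overline D$ is constant. It vanishes at $y=\mathbf 1$, and thus everywhere.

For $y\in[-1,1)^4$, the quotient $(g_y-g_{y+s\mathbf 1})/s$ converges boundedly, as $s\downarrow0$, to the indicator of $\{\xi:\xi_r>y_r\ \forall r\}$. With $\mu=\mu_1$, the two sides of (8) therefore agree on all these sets. The sets are closed under intersection and generate the Borel sets of the cube. So (8) holds, and $\mu_1=\nu$.

Conversely, $\nu$ forms a mixed NE together with any pure strategy that has $y=y'$ and an optimal $b$. A finitely supported mixed NE thus exists if and only if the machine halts. This proves (a).

If the machine accepts, the last two terms of $\kappa_2$ have expectation $(1-b)\int e_{\rm acc}\,d\nu$, and the integral is positive. Hence $b=1$ almost surely in every mixed NE. Likewise, $b=0$ almost surely if the machine rejects. An algorithm as in (b) would separate these two cases. □

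## 7 Conclusion

Randomization restores the existence of directionally stationary equilibria in max-flow interdiction games, but at an exponential cost. For two interdictors in a unit game, the worst-case support is $2^{\Theta(m)}$ on $m$ arcs, and computing an equilibrium is complete for exponential PPAD. Both statements hold for mixed QNE and for mixed NE. Relaxing optimality to stationarity therefore brings no saving in either respect. Unless NP = EXP, no LCP of polynomial size, such as that of the pull-out game, can be made to compute these equilibria in the sense of Corollary 1.

The results have two limits. First, the lower bounds of Sects. 4 and 5 use exponentially large numbers and concern exact equilibria. If each player tolerates a loss equal to an inverse polynomial fraction of its payoff range, sampling gives supports of polynomial size in unit games [13]. Second, Theorem 4 concerns mixed NE only. We do not know whether every game with truncated capacities has a finitely supported mixed QNE.
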